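# Non-minimal Disjunction in Monadic Answer Set Programs: Petri Nets and the Frontier of Decidability

Claude

*Autonomous unpublished manuscript*

**Abstract.** Aguado, Cabalar, Muñiz, Pérez and Vidal showed that forks, justified models and a relaxation of determining inference define the same non-minimal semantics for disjunction, with an NP-complete consistency problem for ground programs. We study this semantics for programs with variables, reasoning about all finite instances at once. Our programs are *monadic*: they define only unary predicates, their bodies may contain arbitrary quantifiers, and their heads may contain disjunctions ranging over the domain. For unary inputs, we prove that the sets of input cardinalities they accept, when spare domain elements are available, are exactly the sets generated by Petri nets under reachability acceptance. The existence of a justified model on some such instance is therefore decidable and Ackermann-complete. We then classify all hereditary classes of finite graphs with arbitrarily large members: the problem is Ackermann-complete if the class is cellular, and undecidable otherwise. For stable, supported and strongly supported models, the problem is elementary in all these Ackermann-complete cases.

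## 1 Introduction

In *Answer Set Programming* (ASP), a disjunction in a rule head is normally interpreted through model minimality (Gelfond and Lifschitz 1991). Several alternatives give up minimality and treat the disjunction as a choice. Aguado et al. (2025) proved that three of them coincide: *forks* (Aguado et al. 2019), *justified models* (Cabalar and Muñiz 2024), and the candidate stable models of *determining inference* (Shen and Eiter 2019), provided that different rules may choose independently. This common semantics contains the stable models. It is contained in two incomparable semantics, the graph-based *supported* models and the *strongly supported* models (Doherty and Szałas 2015). Its consistency problem is NP-complete, which suggests that non-minimal disjunction adds little to normal programs.

That result concerns a single ground program. An ASP encoding, however, has variables and is meant for infinitely many instances. To compare the semantics as languages, we need to know which families of instances they can describe, and whether a property of an encoding can be verified on all instances. As an example, let $c_1$ and $c_2$ be disjoint input predicates with $n_1$ and $n_2$ elements, and consider

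$$\exists y\,p(y)\leftarrow c_2(x)\qquad\qquad \bot\leftarrow c_1(x)\wedge\neg p(x). \tag{1}$$

The first head is the disjunction of all atoms $p(a)$, written in ASP systems as a conditional literal. A stable model exists iff $n_1\le\min(n_2,1)$. A strongly supported model exists iff $n_1=0$ or $n_2\ge1$. A justified model exists iff $n_1\le n_2$, because each ground rule can justify only one atom. So a ground rule behaves like a token, which is produced when its body is derived and can be spent once.

We prove that this analogy is exact for *monadic* programs, which define only unary predicates. On finite instances with unary input and spare elements, their justified models have precisely the power of Petri nets (Theorem 2). This holds even though rules may have many variables and bodies may contain universal quantifiers. Consistency over all such instances is thus decidable, but not primitive recursive. We also locate the exact limit of decidability among hereditary classes of finite input graphs (Theorem 5).

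The difficulty comes from combining the two conditions that define a justified model, injectivity and acyclicity. On unary inputs, dropping either one gives an elementary problem, and so does returning to stable models (Theorem 7). On forests, consistency of monadic programs is decidable for stable models and undecidable for justified models. For these problems, the computational advantage of non-minimal disjunction is reversed.

Other logics have been related to Petri nets through injections or matchings, notably by Parigot and Pelz (1985), Bojańczyk et al. (2011) and Demri et al. (2016). Their structures are words, whose order supplies the firing order. Our unary instances have no order, and the firing order comes from the explanation. Anwar et al. (2013) simulate bounded Petri net runs in ASP using explicit time and counter arguments. Di Stefano et al. (2025) use existential witnesses as a limited resource in minimal models of description logics, where the witnesses are recorded in minimised binary predicates. To our knowledge, the problems studied here have not been considered for forks or justified models.

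Section 2 gives the background. Section 3 presents the correspondence with Petri nets, Section 4 the classification of graph classes, and Section 5 the comparison with the other semantics. Section 6 concludes. Auxiliary definitions and all proofs are in the appendices.

## 2 Background: justified models and monadic programs

We first recall the semantics for ground programs, then add variables, and finally collect the results on Petri nets that we need.

### 2.1 Ground programs

A *body* is a formula built from atoms, $\top$ and $\bot$ with $\wedge$, $\vee$ and $\neg$. For sets of atoms $H\subseteq T$, we write $\langle H,T\rangle\models\beta$ if $\beta$ is true when atoms in the scope of a negation are evaluated in $T$ and the others in $H$. This is satisfaction in the logic of Here-and-There, and it is monotone in $H$.

A *ground rule* $r$ has the form $p_1\vee\dots\vee p_l\leftarrow\beta$ with $l\ge0$. We put $h(r)=\{p_1,\dots,p_l\}$ and $\mathit{Body}(r)=\beta$, and call $r$ a *constraint* if $l=0$. A *ground program* is a finite set of uniquely labelled rules. A set $T$ is a *model* if it meets $h(r)$ whenever $T\models\mathit{Body}(r)$. A model $T$ is *stable* if no $H\subsetneq T$ meets $h(r)$ for every $r$ with $\langle H,T\rangle\models\mathit{Body}(r)$.

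**Definition 1 (Listings).** A *listing* of a model $T$ is an enumeration $p_1,\dots,p_N$ of $T$ without repetitions, together with rules $r_1,\dots,r_N$ such that $p_j\in h(r_j)$ and $T\models\mathit{Body}(r_j)$. The listing is

- *injective* if the rules $r_j$ are pairwise distinct;
- *acyclic* if $\langle\{p_1,\dots,p_{j-1}\},T\rangle\models\mathit{Body}(r_j)$ for all $j$.

A listing with both properties is a *derivation*. The model is *supported* if it has an injective listing, *strongly supported* if it has an acyclic listing, and *justified* if it has a derivation.

We write $\mathit{SM}$, $\mathit{SPM}$, $\mathit{SSM}$ and $\mathit{JM}$ for stable, supported, strongly supported and justified models. When bodies are conjunctions of literals, these are the notions compared by Aguado et al. (2025). In particular, a derivation is a topological ordering of an explanation graph.

Let $P^{\mid}$ result from replacing the head disjunctions of $P$ by forks. The correspondence with forks extends to our more general bodies.

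**Proposition 1.** $\mathit{SM}(P)\subseteq\mathit{JM}(P)=\mathit{SM}(P^{\mid})$ for every ground program $P$.

### 2.2 Monadic programs

An *instance* is a finite non-empty structure for a relational *input vocabulary*. We use two kinds of instance. A *$d$-coloured set* has pairwise disjoint unary relations $c_1,\dots,c_d$, where $d\ge0$, and its elements without a colour are *blank*. A *graph* has one symmetric irreflexive relation $E$.

**Definition 2 (Monadic program).** A *monadic program* is a finite set of rules

$$\exists y[\chi_1]\,p_1(y)\ \vee\dots\vee\ \exists y[\chi_l]\,p_l(y)\ \leftarrow\ \beta(\bar x).$$

The $p_i$ are unary *program predicates*, distinct from the input predicates. Each $\chi_i(\bar x,y)$ is a quantifier-free formula over the input predicates and equality. The body $\beta$ is built from input predicates, program predicates and equality with $\wedge,\vee,\neg,\forall,\exists$.

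We write $\exists y\,p(y)$ when the condition is $\top$, and $p(x)$ when it is $y=x$. Any first-order sentence $\psi$ can be imposed by the constraint $\bot\leftarrow\neg\psi$.

The *grounding* $P(A)$ on an instance $A$ has one rule, labelled $r(\bar a)$, for each $r\in P$ and each tuple $\bar a$ of values for its free variables. Its head consists of the atoms $p_i(b)$ with $A\models\chi_i(\bar a,b)$. Its body is obtained by expanding quantifiers and evaluating equalities and input atoms.

**Definition 3 (Consistency and spectrum).** Let $X$ be one of the four semantics. A program $P$ is *$X$-consistent* over a class of instances if $X(P(A))\neq\emptyset$ for some $A$ in the class. The *$X$-spectrum* of a program over $d$-coloured sets is

$$\{\,(|c_1^A|,\dots,|c_d^A|)\mid X(P(A))\ne\emptyset\,\}.$$

The spectrum does not count blank elements, so a program may use them as workspace.

### 2.3 Petri nets

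We present Petri nets in the equivalent form of *vector addition systems with states* (VASS). A VASS has finitely many states, counters $1,\dots,e$ ranging over $\mathbb N$, and transitions $(q,+i,q')$ and $(q,-i,q')$. A counter with value zero cannot be decremented. There are an initial state $q_0$ and a final state $q_f\ne q_0$, and no transition leaves $q_f$. Transitions that change several counters, or none, are simulated with intermediate states and a spare counter.

A set $S\subseteq\mathbb N^d$ is a *Petri set* if, for some VASS with at least $d$ counters,

$$S=\{\,\mathbf n\mid \text{some run leads from }(q_0,\mathbf 0)\text{ to }(q_f,(\mathbf n,0,\dots,0))\,\}.$$

Non-emptiness of Petri sets, already for $d=0$, is the reachability problem. It is complete for the class Ackermann of Schmitz (2016) under primitive recursive reductions. The upper bound is due to Leroux and Schmitz (2019), and the lower bound to Czerwiński and Orlikowski (2021) and Leroux (2021). Equality of reachability sets of Petri nets, and hence of Petri sets, is undecidable (Hack 1976).

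As usual, *elementary* means bounded by a tower of exponentials of fixed height.

## 3 Justified models and Petri nets

Our main result characterises what non-minimal disjunction can express on unary inputs.

**Theorem 2.** A subset of $\mathbb N^d$ is the $\mathit{JM}$-spectrum of a monadic program over $d$-coloured sets iff it is a Petri set. A VASS can be translated into a program in polynomial time, and a program into a VASS in elementary time.

Given a VASS $V$, the program $P_V$ has one predicate $t$ for each transition $t$. An element represents one counter unit, and $t(a)$ says that $t$ creates or consumes the unit $a$. Let $\mathit{Next}(q)$ be the disjunction of $\exists y\,t(y)$ over the transitions $t$ leaving $q$. The rules are

$$\mathit{Next}(q_0)\leftarrow\top \tag{2}$$

$$\mathit{Next}(q')\leftarrow t(x)\qquad\text{for }t=(q,+i,q'),\ q'\ne q_f \tag{3}$$

$$\mathit{Next}(q')\leftarrow t(x)\wedge s(x)\qquad\text{for }t=(q,-i,q'),\ q'\ne q_f,\ s\text{ an increment of }i \tag{4}$$

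together with constraints expressing the following conditions.

- **(C1)** No element carries two increments or two decrements.
- **(C2)** An element carrying a decrement of counter $i$ carries an increment of $i$.
- **(C3)** Some element carries a transition entering $q_f$.
- **(C4)** An element carries an increment of $i$ and no decrement iff $i\le d$ and it has colour $c_i$.

These conditions ground to clauses. Thus $P_V(A)$ is an ordinary disjunctive program, and this direction does not depend on our extension of the bodies.

The converse faces two obstacles. A VASS cannot remember which tuples have already been used to justify an atom. Also, a universal body such as $\forall y\,(y=x\vee p(y))$ looks like a zero test, and unboundedly many such tests may be needed. The next lemma removes the second obstacle. We write $D|\bar b$ for the atoms of $D$ whose argument occurs in $\bar b$.

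**Lemma 3 (Checkpoints).** For every monadic program $P$ over coloured sets there is a number $m$, elementary in the size of $P$, with the following property. Given an instance and sets of atoms $\emptyset=D_0\subseteq\dots\subseteq D_N=T$, one can mark at most $m+1$ indices, including $0$ and $N$, so that

$$\langle D_n,T\rangle\models\mathit{Body}(r(\bar b))\quad\text{implies}\quad\langle D_{n'}\cup D_n|\bar b,\ T\rangle\models\mathit{Body}(r(\bar b))$$

for every ground rule $r(\bar b)$ and every $n$, where $n'$ is the largest marked index with $n'\le n$.

Between two checkpoints, a ground rule only needs to watch its own arguments. A VASS can then recognise the unique moment at which the rule becomes applicable and spend it immediately. This removes the first obstacle as well.

**Corollary 4.** The following hold for monadic programs over coloured sets.

1. $\mathit{JM}$-consistency is Ackermann-complete, even for $d=0$. So is deciding whether a given first-order sentence holds in all justified models on all instances.
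2. No primitive recursive function of the program size bounds the smallest instance on which a $\mathit{JM}$-consistent program has a justified model.
3. Deciding whether $\mathit{JM}(P(A))=\mathit{SM}(P(A))$ for all $A$ is Ackermann-complete.
4. Equality of $\mathit{JM}$-spectra is undecidable.

## 4 The frontier of decidability

We now let the input be a graph. A class of graphs is *hereditary* if it is closed under isomorphism and non-empty induced subgraphs.

**Definition 4 (Cellular class).** A *$k$-flip* of a graph is obtained by partitioning its vertices into at most $k$ parts and complementing adjacency between some pairs of parts, possibly pairing a part with itself. A class is *cellular* if, for some $k$, each of its graphs has a $k$-flip whose connected components have at most $k$ vertices.

Cliques, complete bipartite graphs, matchings and graphs with a bounded vertex cover form cellular classes. Paths, forests of stars and disjoint unions of cliques do not.

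**Theorem 5.** Let $\mathcal C$ be a hereditary class of finite graphs with arbitrarily large members. Then $\mathit{JM}$-consistency of monadic programs over $\mathcal C$ is Ackermann-complete if $\mathcal C$ is cellular, and undecidable otherwise.

In a cellular class, each small component can be treated as one element of a coloured set. In any other class, a program can group elements into arbitrarily many large blocks.

**Lemma 6.** If $\mathcal C$ is not cellular, there is a first-order formula $\varphi(x,y)$, over $E$ and additional unary predicates, with the following property. For all $n_1,\dots,n_l\in\mathbb N$, some graph in $\mathcal C$ has an interpretation of these predicates under which $\varphi$ is the child–parent relation of $l$ disjoint rooted trees with $n_1,\dots,n_l$ non-root vertices.

The combinatorial dichotomy behind this lemma goes back to Balogh et al. (2000, 2005), and Braunfeld and Laskowski (2022) give a model-theoretic treatment. We include a direct proof. In the reduction, each tree holds the units that a counter uses between two zero tests. Checking that all units of a tree have been consumed then implements the test.

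## 5 Stable, supported and strongly supported models

The remaining semantics behave very differently. Call $S\subseteq\mathbb N^d$ a *threshold set* if, for some $K$, membership of $\mathbf n$ depends only on the numbers $\min(n_i,K)$.

**Theorem 7.** The following hold for monadic programs.

1. The $\mathit{SM}$-spectra are exactly the threshold sets, and so are the $\mathit{SSM}$-spectra. Both can be computed from the program.
2. Over coloured sets, and over each hereditary cellular class, consistency under $\mathit{SM}$, $\mathit{SSM}$ and $\mathit{SPM}$ is decidable in elementary time.
3. For each $w$, consistency under $\mathit{SM}$ and $\mathit{SSM}$ is decidable over the graphs of treewidth at most $w$.

Aguado et al. (2022) eliminate propositional forks at polynomial cost by introducing auxiliary atoms. Item 1 shows that this cannot be done within monadic programs, whatever the cost. Already the $\mathit{JM}$-spectrum $n_1\le n_2$ of program (1) is not a threshold set.

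## 6 Conclusions

For monadic programs on finite unary inputs, the common semantics of forks, justified models and relaxed determining inference captures exactly the Petri sets. The table summarises the consistency problem. Graph classes are assumed to be hereditary and to have arbitrarily large members.

| Instances | $\mathit{SM}$ and $\mathit{SSM}$ | $\mathit{SPM}$ | $\mathit{JM}$ |
|---|---|---|---|
| coloured sets, cellular classes | elementary | elementary | Ackermann-complete |
| all graphs of treewidth at most $w$, for $w\ge1$ | decidable | not studied | undecidable |
| other non-cellular classes | not studied | not studied | undecidable |

We leave open whether decidability extends to infinite coloured sets, with well-founded explanations. Our results also do not cover the original determining inference semantics, which minimises its candidates and forces rules with equal heads to make equal choices.

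## Appendix A. Additional definitions

For upper bounds over coloured sets, we let the free variables of a rule range over tuples of *pairwise distinct* elements. To arrange this, replace each rule by one rule for each equality pattern of its variables, identifying the variables that the pattern makes equal. The ground rules before and after this change correspond bijectively.

Let $\Pi$ be the set of program predicates and $k$ the largest number of free variables of a rule. Let $K$ be $k+1$ plus the largest quantifier rank of a body. For a set of atoms $H$, put $H(a)=\{p\in\Pi\mid p(a)\in H\}$.

In a structure with only unary predicates, the *type* of an element is the set of predicates it satisfies. The *$L$-census* gives the number of elements of each type, truncated at $L$. We use two standard consequences of Ehrenfeucht–Fraïssé games on such structures (see Libkin 2004).

- **(F1)** The truth of a first-order formula of rank $q$ at $k$ distinct elements depends only on their types and the $(q+k)$-census.
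- **(F2)** The truth of a monadic second-order (MSO) sentence of rank $q$ depends only on the $2^q$-census.

In both cases, the truth value can be computed in the smallest structure with that census.

## Appendix B. Proofs

### Proof of Proposition 1

By the denotational definition of forks, $\beta\to(F\mid G)$ is strongly equivalent to $(\beta\to F)\mid(\beta\to G)$. Conjunction distributes over forks, and $\mathit{SM}(F\mid G)=\mathit{SM}(F)\cup\mathit{SM}(G)$ (Aguado et al. 2019). Hence $T\in\mathit{SM}(P^{\mid})$ iff $T$ is a stable model of a program obtained by selecting one atom in each non-empty head.

Suppose this is the case. By monotonicity of bodies, $T$ is reached from $\emptyset$ by repeatedly adding to the current set $H$ the selected atom of a rule whose body holds in $\langle H,T\rangle$. Each rule contributes at most one atom, so we obtain a derivation.

Conversely, given a derivation of a model $T$, select $p_j$ in $r_j$. Select an atom of $T$ in every other rule whose body is true in $T$, and select arbitrarily in the remaining rules. Then $T$ is a model of the resulting program. By induction on $j$, every $H\subseteq T$ closed under its rules contains $p_j$, so $T$ is stable for it.

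The inclusion $\mathit{SM}(P)\subseteq\mathit{SM}(P^{\mid})$ follows from Theorem 2 of Aguado et al. (2025): replacing a head disjunction by a fork preserves stable models, for any propositional body and in any context. ∎

### Proof of Lemma 3

The *state* of $a$ in $H\subseteq T$ consists of its colour, $T(a)$ and $H(a)$. There are at most $S=(d+1)4^{|\Pi|}$ states.

*Claim.* Let $H\subseteq H'\subseteq T$. Let $\bar a$ and $\bar b$ each consist of distinct elements, with the state of $a_i$ in $H$ equal to that of $b_i$ in $H'$ for all $i$. Then $\langle H,T\rangle\models\beta(\bar a)$ implies $\langle H',T\rangle\models\beta(\bar b)$.

The partial injection $a_i\mapsto b_i$ decomposes into cycles and maximal paths. Extend it to a permutation $\pi$ by closing each maximal path $u_0\mapsto\dots\mapsto u_l$ with $u_l\mapsto u_0$ and fixing all remaining elements. Then $\pi$ preserves colours and $T$. Along a path,

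$$H(u_j)=H'(u_{j+1})\supseteq H(u_{j+1}),$$

so $H(u_l)\subseteq H(u_0)\subseteq H'(u_0)$. It follows that $H(u)\subseteq H'(\pi u)$ for every element $u$, that is, $\pi H\subseteq H'$. Invariance under isomorphism gives $\langle\pi H,T\rangle\models\beta(\bar b)$, and monotonicity proves the claim.

Mark $0$ and $N$. For each rule $r$ and each tuple $\bar s$ of states, also mark the first $n$, if any, at which some tuple with states $\bar s$ in $D_n$ satisfies the body of $r$ in $\langle D_n,T\rangle$. With $R$ rules, we can take $m=1+RS^k$.

Now suppose that $\bar b$ has states $\bar s$ in $D_n$ and satisfies the body of $r$ there. The index $n_0$ marked for $(r,\bar s)$ satisfies $n_0\le n'\le n$. Apply the claim to the tuple witnessing that mark and to $\bar b$, with $H=D_{n_0}$ and $H'=D_{n'}\cup D_n|\bar b$. ∎

### Proof of Theorem 2

**From VASS to programs.** Let $t_1,\dots,t_N$ be a run of $V$ from $(q_0,\mathbf0)$ to $(q_f,(\mathbf n,0,\dots,0))$. Take one element for each increment step. Assign each decrement step to the element of an earlier, still unmatched, increment of the same counter. Give colour $c_i$ to the unmatched elements of counter $i$.

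If step $j$ is assigned to $a_j$, then $T=\{t_j(a_j)\mid j\le N\}$ is a model of $P_V$. We derive its first atom by (2), and each later atom by the instance of (3) or (4) belonging to the preceding step. These ground rules are distinct, so $T$ is justified. It remains justified if blank elements are added.

Conversely, let $p_1,\dots,p_N$ and $r_1,\dots,r_N$ be a derivation of a model $T$ of $P_V(A)$. Say that an atom $t(a)\in T$ *owns* the instances at $a$ of the rules (3) or (4) for $t$ whose bodies are true in $T$. By (C1), an atom owns at most one rule. An atom whose transition enters $q_f$ owns none.

Acyclicity forces $r_1$ to be (2). By induction, $r_{j+1}$ is owned by $p_j$. Indeed, it is either (2) or owned by one of $p_1,\dots,p_j$, and both (2) and the rules owned by $p_1,\dots,p_{j-1}$ have already been used.

So the transitions of $p_1,\dots,p_N$ form a path from $q_0$. By (C3), one of them enters $q_f$, and it must be the last. Every decrement is preceded by an increment of the same counter at the same element. For $p_j$ with $j<N$, this follows from the body of $r_{j+1}$, and for $p_N$ it follows from (C2). By (C1), different decrements use different increments. Hence the path is a run, and by (C4) it ends with the values $(|c_1^A|,\dots,|c_d^A|,0,\dots,0)$.

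**From programs to VASS.** Let $m$ be given by Lemma 3.

*Step 1: schedules.* Fix an instance, a model $T$ and a chain $\emptyset=C_0\subseteq\dots\subseteq C_m=T$. A *schedule* is a sequence of *moments* $(j,D)$ from $(0,\emptyset)$ to $(m,T)$. Each step either increases $j$ by one or adds to $D$ a new atom of $C_{j+1}\setminus C_j$. Since every atom of $T$ is eventually added, $C_j\subseteq D$ holds at every moment.

A ground rule $r(\bar b)$ is *ready* at $(j,D)$ if

$$\langle C_j\cup D|\bar b,\ T\rangle\models\mathit{Body}(r(\bar b)).$$

A ready rule stays ready, and its body holds in $\langle D,T\rangle$. We claim that $T$ is justified iff the following holds.

> (∗) There are a chain, a schedule and an injective assignment of ground rules to the atoms of $T$, such that the rule of each atom contains it in its head and is ready just before it is added.

If (∗) holds, the order of addition gives a derivation. Conversely, apply Lemma 3 to the prefixes of a derivation. Take the marked prefixes as the chain, repeating $T$ if necessary. Add the atoms in the order of the derivation, increasing $j$ whenever the next member of the chain is reached. The lemma gives the required readiness.

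*Step 2: finite data.* The *profile* of $a$ consists of its colour and the sets $C_0(a),\dots,C_m(a)$. Let $\kappa$ be the $K$-census of profiles. By (F1), $\kappa$ determines whether $T$ is a model.

Once the sets $D(b_i)$ are fixed, membership in $C_j\cup D|\bar b$ is a quantifier-free condition on profiles, with parameters $\bar b$. By (F1), readiness of $r(\bar b)$ therefore depends only on $r$, $\kappa$, $j$, and the profiles and sets $D(b_i)$ of its arguments. Finally, whether $p(c)\in h(r(\bar b))$ depends only on $r$, $p$, the colours of $\bar b$ and $c$, and which $b_i$, if any, equals $c$.

*Step 3: counters.* The *record* of an element $a$ consists of its profile, the set $D(a)$, a set of *paid* predicates, an optional label naming one predicate as *new*, and $k$ bits.

The VASS has $d$ output counters and one counter for each possible record. This is the usual counting abstraction (German and Sistla 1992). The finite control can take an element out of the counters, hold and modify its record, and put it back. It holds at most $k+1$ elements at a time.

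*Step 4: sweeps.* A *sweep* over $l$-tuples, for $l\le k$, is a call of the following procedure at level $1$.

> At level $l+1$, visit the tuple of held elements and return.
>
> At level $i\le l$, first clear bit $i$ of any number of elements in the counters. Then repeat the following any number of times: take out an element whose bit $i$ is clear, set that bit, call level $i+1$, and put the element back.

During one call at level $i$, bit $i$ is cleared only at the beginning, so the loop picks no element twice. Thus every sweep visits each tuple at most once. If all eligible bits are cleared and all loops are exhausted, it visits every tuple of distinct elements exactly once. The procedure uses no zero tests. It adapts the classical weak multiplication of Petri nets (see Hack 1976).

*Step 5: the VASS.* First, the VASS guesses a non-zero census $\kappa$ for which $T$ is a model. It creates $\kappa(\theta)$ elements of each profile $\theta$, and arbitrarily many more when $\kappa(\theta)=K$. Initially $j=0$, and nothing is derived, paid or labelled.

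It then performs steps of a schedule, keeping $j$ in its control. An atom $p(a)$ may be added only if $p$ is paid at $a$.

At the first moment, and after every step, the VASS performs a *round*, consisting of one sweep for each rule $r$. Suppose it visits $\bar b$, and $r(\bar b)$ is ready now but was not ready at the preceding moment, if there was one. It may then choose one atom $p(c)\in h(r(\bar b))$ and mark $p$ as paid at $c$. Here $c$ is one of the held elements or one further element.

This test is available to the control by Step 2. The control remembers whether the last step increased $j$. If the step added $p(a)$, then $p$ is labelled new in the record of $a$, and this unique label is erased after the round.

Once $j=m$ and the last round is over, the VASS removes any number of elements with $D(a)=C_m(a)$. For each coloured element removed, it increments the corresponding output counter. It then enters $q_f$.

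*Step 6: correctness.* Consider a run ending in $q_f$ with all record counters at zero. Give names to the elements as they are created, and follow them through the run. This yields an instance, a model $T$ and a chain. All elements were removed, so $D=T$ at the end, the steps form a schedule, and the output counts the colours.

Each ground rule becomes ready at most once and is visited at most once in that round. It therefore pays at most one atom. Assigning to each atom a rule that paid it before its addition establishes (∗).

Conversely, given (∗), follow its schedule with exhaustive sweeps, and let each assigned rule pay its atom when it becomes ready. All elements can then be removed, giving the required output.

The numbers of profiles, censuses, records and control states are elementary in the size of $P$, and so is the time needed to compute the transitions. ∎

### Proof of Corollary 4

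A program is $\mathit{JM}$-consistent iff its spectrum is non-empty. A sentence $\psi$ holds in all justified models iff imposing $\neg\psi$ makes the program inconsistent, and the case $\psi=\bot$ is inconsistency itself. Items 1 and 4 now follow from Theorem 2 and Section 2.3. A primitive recursive bound in item 2 would give a primitive recursive decision procedure by exhaustive search, contradicting item 1.

For item 3, stability of $T$ is an MSO property of the unary structure $(A,T)$. By (F2), it is equivalent to a first-order sentence computable in elementary time. Imposing its negation gives a program that is $\mathit{JM}$-consistent iff $P$ has a non-stable justified model on some instance. Since $\mathit{SM}\subseteq\mathit{JM}$, this proves the upper bound.

For hardness, add to $P$ the rules $u(x)\vee w(x)\leftarrow\top$ and $u(x)\leftarrow\top$, with $u,w$ fresh. Every justified model of $P(A)$ extends to a non-stable justified model by making $u$ and $w$ true everywhere. If $P$ is inconsistent, the new program has no justified or stable models. So the two semantics agree on the new program iff $P$ is inconsistent. ∎

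### Proof of Lemma 6

For a vertex set $X$, an *$X$-class* is a maximal set of vertices having the same neighbours in $X$.

*Case 1: for every $m$, some graph in $\mathcal C$ has a set $X$ with at least $m$ classes of size at least $m$.* Let $\varphi(x,y)$ say that $\mathit{Leaf}(x)$ and $\mathit{Root}(y)$ hold and that $x,y$ lie in the same $X$-class. Choosing one root and $n_i$ further vertices as leaves in the $i$-th large class gives the required trees.

*Case 2: the condition fails for some $m$.* Put $\Delta=m2^m$. We show that every $G\in\mathcal C$ has a flip of bounded degree with a bounded number of parts. We may assume that $G$ has at least $\Delta$ vertices.

Take the largest $j\le m$ for which some $X$ with $|X|<j$ has at least $j$ classes of size at least $m2^{m-j}$. The value $j=1$ qualifies, and $j<m$ by assumption. Fix such an $X$.

Every vertex $v$ has fewer than $\Delta$ neighbours or fewer than $\Delta$ non-neighbours in each $X$-class. Otherwise, adding $v$ to $X$ would split one large class into two of size at least $\Delta$, while each other large class would retain a piece of at least half its size. Then $j+1$ would qualify.

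Call $v$ *sparse* to a class if it has fewer than $\Delta$ neighbours there, and *dense* otherwise. Refine the at most $2^m$ classes according to the set of classes to which a vertex is sparse. Then split every part of size at most $2\Delta$ into singletons. There are at most $k_0=2\Delta\cdot2^{m+2^m}$ parts.

For parts $U,W$, the vertices of $U$ are all sparse or all dense to the class containing $W$. If both parts have more than $2\Delta$ vertices, the two directions agree. Otherwise, counting adjacent and non-adjacent pairs would give $|U||W|<\Delta(|U|+|W|)$, which is false for such sizes. Flip a pair of large parts iff it is dense. Flip a singleton and a large part iff the singleton's vertex is dense to it. Every vertex now has at most $\Delta$ neighbours in each part, so the degree is at most $k_0\Delta$.

Since $\mathcal C$ is not cellular, these flips have arbitrarily large components. As their degree is bounded, they contain arbitrarily long shortest paths, and these are induced. There are finitely many patterns of flipped pairs on $k_0$ parts, so one pattern yields arbitrarily long induced paths. For that pattern, adjacency in the flip is definable from unary predicates for the parts.

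On a long induced path, select mutually non-adjacent segments with $n_1+1,\dots,n_l+1$ vertices, and label the vertices by their position modulo $3$. Let $\varphi(x,y)$ say that $x,y$ are selected and adjacent in the flip, and that the label of $x$ is that of $y$ plus one modulo $3$. ∎

### Proof of Theorem 5

**Cellular classes.** For hardness, use $P_V$ with $d=0$, ignoring the edges. If it has a justified model on some domain, it has one on every larger domain, and $\mathcal C$ contains arbitrarily large graphs.

For the upper bound, let $k$ witness cellularity. A *cell* is a graph on $\{1,\dots,l\}$, with $1\le l\le k$, whose vertices are assigned part numbers in $\{1,\dots,k\}$. Use the finitely many cells as colours. Given a pattern $F$ of flipped pairs and a coloured set $A$ without blanks, let $G_F(A)$ be the disjoint union of the cells of its elements, flipped according to $F$. Every graph in $\mathcal C$ has this form.

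Since $\mathcal C$ is hereditary, the non-zero colour counts for which $G_F(A)\notin\mathcal C$ form an upward closed set. By Dickson's lemma, it has finitely many minimal elements. Hence a fixed sentence $\psi_F$ says that $A$ has no blanks and $G_F(A)\in\mathcal C$.

Translate $P$ by representing a vertex as a pair $(a,i)$ and the atom $p((a,i))$ as $p_i(a)$. For fixed indices, validity of a pair, equality and adjacency are quantifier-free conditions on the coloured set. Expand quantifiers and head disjunctions over the valid indices. Replace each rule by one copy for each assignment of indices to its free variables, adding their validity to the body. Finally, impose $\psi_F$, and call the result $P_F$.

When $A\models\psi_F$, the ground programs $P_F(A)$ and $P(G_F(A))$ agree up to renaming, equivalent bodies and rules with false bodies. So, under each of the four semantics, $P$ is consistent over $\mathcal C$ iff one of the finitely many programs $P_F$ is consistent over coloured sets. The translation is elementary, and Corollary 4 applies.

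**Non-cellular classes.** Let $M$ be a machine with counters $1,2$, increments, decrements and zero tests. It is undecidable whether $M$ reaches its final state from zero counters (Minsky 1967).

Build a VASS $V$ with counters $1,\dots,4$. It begins by incrementing $3$ and $4$ and then follows $M$. Each zero test on $i$ is replaced by a decrement of $i+2$ followed by an increment of $i+2$.

Take $\varphi$ from Lemma 6. Let $\mathit{Inc}_i(x)$ be the disjunction of the predicates for increments of $i$, and $\mathit{Dec}(x)$ that of all decrement predicates. Start from $P_V$ without (C4). Add $u(x)\leftarrow\neg\neg u(x)$ for each additional predicate $u$ of $\varphi$, and add

$$\mathit{in}_i(x)\leftarrow\exists y\,\big(\neg\neg\varphi(x,y)\wedge(\mathit{Inc}_{i+2}(y)\vee\mathit{in}_i(y))\big)\qquad(i=1,2) \tag{5}$$

$$\mathit{done}(y)\leftarrow\forall x\,\big(\neg\varphi(x,y)\vee(\mathit{Dec}(x)\wedge\mathit{done}(x))\big). \tag{6}$$

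Finally, add $\mathit{in}_i(x)$ to the body of (3) for increments of $i\in\{1,2\}$, and add $\mathit{done}(x)$ to the body of (4) for decrements of $3$ and $4$.

Suppose that $M$ reaches its final state. For each counter $i$, split the run into *epochs* at the zero tests on $i$. By Lemma 6, some graph in $\mathcal C$ provides one tree per epoch, with one non-root vertex for each increment of $i$ in that epoch. Assign these increments and their matching decrements to those vertices. Assign to the root the increment of $i+2$ that opens the epoch and the decrement, if any, that closes it.

Derive the additional unary predicates first. Then derive the transition atoms in the order of the run, closing under (5) and (6) before and after each one. Once an epoch is opened, (5) gives $\mathit{in}_i$ at all its non-root vertices. When it is closed, all these vertices carry decrements, so (6) gives $\mathit{done}$ at its root. Thus every strengthened body holds when needed, and we obtain a justified model.

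Conversely, take a derivation of a justified model on any graph. The ownership argument in the proof of Theorem 2 applies to its transition atoms. They form a run of $V$ to $q_f$, and each of them except the last owns the rule deriving the next. It remains to show that the zero tests are correct.

Say that $a$ is *below* $b$ if a non-empty $\varphi$-path leads from $a$ to $b$. By induction along the derivation, every prefix $H$ has these properties:

- If $\mathit{in}_i(a)\in H$, then $a$ is below an element carrying an increment of $i+2$ in $H$.
- If $\mathit{done}(b)\in H$, then every element below $b$ carries a decrement in $H$.

Consider a decrement of $i+2$, and let $H$ be the prefix just before the next transition atom. Counter $i+2$ is now zero. So every element $b$ carrying an increment of $i+2$ in $H$ also carries a decrement of $i+2$ in $H$. The body of the rule owned by that decrement holds in $H$, which gives $\mathit{done}(b)\in H$.

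Likewise, every element $a$ carrying an increment of $i$ in $H$ has $\mathit{in}_i(a)\in H$. It is therefore below one of these elements $b$, and carries a decrement in $H$. By (C1) and (C2), this is a decrement of $i$. Hence counter $i$ is zero, and the run of $V$ describes a run of $M$. ∎

### Proof of Theorem 7

**Stable and strongly supported models.** Since program predicates are unary, the definition of a stable model translates directly into MSO. A model $T$ is strongly supported iff no $H\subsetneq T$ contains $h(r)\cap T$ for every ground rule $r$ with $\langle H,T\rangle\models\mathit{Body}(r)$. This is also an MSO condition.

Under either semantics, the instances having a model are thus defined by an MSO sentence computable in polynomial time. By (F2), the spectrum is a computable threshold set, and consistency over coloured sets is elementary. Conversely, every threshold set is defined by a single constraint. This proves item 1. Item 3 follows because MSO satisfiability over the finite graphs of treewidth at most $w$ is decidable (Courcelle 1990).

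The translation in the proof of Theorem 5 reduces cellular classes to coloured sets. For item 2, it only remains to treat supported models over coloured sets.

**Supported models.** Enumerate the $K$-censuses of structures $(A,T)$ for which $T$ is a model. Fix one. For each type $\theta$ whose truncated count is $K$, write its actual count as $K+z_\theta$.

For $Y\subseteq T$, let $N(Y)$ be the set of ground rules with a true body and a head meeting $Y$. By Hall's theorem, $T$ is supported iff $|Y|\le|N(Y)|$ for every $Y$. The function $|Y|-|N(Y)|$ is supermodular, so the union of its maximisers is a maximiser. This union is invariant under permutations that preserve types. It therefore suffices to test unions of sets of the form $\{p(a)\mid a\text{ has type }\theta\}$.

For such a union, $|Y|$ is an affine function of $\mathbf z$. By (F1), membership of $r(\bar b)$ in $N(Y)$ depends only on $r$ and the types of $\bar b$. The number of tuples of distinct elements with prescribed types is a product of non-negative constants and factors $K-i+z_\theta$ with $i<k$. We obtain a system

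$$\ell_Y(\mathbf z)\le f_Y(\mathbf z),$$

where each $\ell_Y$ is affine and each $f_Y$ is a polynomial with coefficients in $\mathbb N$. Let $s\ge2$ bound its coefficients, its degrees, and its numbers of variables, inequalities and monomials. The number $s$ is elementary in the size of $P$.

We solve the system by an argument in the style of Givan et al. (2002). We use the following consequence of Pottier (1991), with $c$ an absolute constant. If $M\mathbf z\le\mathbf u$ has at most $s$ rows and columns, and integer entries of absolute value at most $B\ge2$, then every solution over $\mathbb N$ is $\mathbf b+\mathbf h$. Here $\mathbf b$ is a solution with entries at most $(sB)^{cs}$, and $\mathbf h\ge\mathbf0$ is an integer vector with $M\mathbf h\le\mathbf0$.

Put $B_0=s$ and $B_{j+1}=B_j^{cs(s+4)}$. After values are substituted for some variables, each inequality is either linear or has a monomial of degree at least two with a positive coefficient on its right side. We claim that the system is solvable iff one can substitute values at most $B_s$ for some variables so that the resulting linear inequalities $M\mathbf z\le\mathbf u$ have a solution $\mathbf b$ over $\mathbb N$, and some strictly positive integer vector $\mathbf h$ satisfies $M\mathbf h\le\mathbf0$.

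If this condition holds, then $\mathbf b+t\mathbf h$ solves the linear inequalities for all $t\in\mathbb N$. It solves the others for large $t$, because their right sides grow at least quadratically.

Conversely, take a solution. For some $j\le s$, none of its entries lies in $(B_j,B_{j+1}]$. Substitute the entries that are at most $B_j$. The resulting linear inequalities have coefficients of absolute value at most $B_j^{s+3}$. So the remaining entries decompose as $\mathbf b+\mathbf h$ with $\mathbf b$ bounded by $B_{j+1}$. All these entries exceed $B_{j+1}$, and therefore $\mathbf h$ is strictly positive.

There are elementarily many substitutions, and each requires solving two integer linear systems of elementary size. ∎
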